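# The Limits of Worst-Subset Validation: How Much Shift Can Sampled Directions Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust conformal prediction guarantees coverage throughout a divergence ball, whose radius the user must supply. Cauchois, Gupta, Ali, and Duchi estimate it by sampling directions in feature space and requiring coverage on all large slabs along most of them. We determine how much shift such a procedure can detect. For unit-norm features of effective rank $r$ and an arbitrary score, the fraction of directions along which a slab raises miscoverage from $\beta$ to $\alpha$ is at most $\exp(-rI+O(\log r))$, where $I$ is the mutual information of an explicit $2\times2$ table. The exponent is exact. It follows that the estimated Kullback–Leibler radius is at most of order $1/r$ on every dataset, and we identify the leading constant. Changing the sampling distribution does not remove the obstruction. For every covariate density on $\mathbb R^d$ and every distribution over directions, linear or not, there is a heteroskedastic model in which the procedure improves worst-halfspace miscoverage over marginal calibration by a factor of only $1+O(d^{-1/2})$. A constant improvement takes exponentially many directions, and we find the best possible exponent.

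*Keywords:* Conformal inference, Distribution shift, Worst-slab coverage, Brascamp–Lieb inequality, Scan statistics

## 1 Introduction

A prediction set calibrated on one population may fail on the next. Cauchois et al. [1] show how to keep coverage for every test distribution within $f$-divergence $\rho$ of the validation distribution. To choose $\rho$, they look for subpopulations of the validation data on which the model does poorly. A search over all directions in feature space is generally intractable, so their worst-subset procedure samples directions and asks for coverage along most of them.

Their theory shows that the procedure meets this requirement. It does not say how much robustness the requirement provides, or whether a better sampling distribution would provide more. We answer both questions. Our bounds hold for the population as well as for the sample, so more data cannot overcome them.

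To fix notation, let $(X,Y)\sim Q$ with $X\in\mathbb R^d$, let $S=s(X,Y)$ be a nonconformity score with law $P$, and let $C^{(q)}(x)=\{y: s(x,y)\le q\}$. The distribution $Q$ may be a population or an empirical distribution. Subpopulations must have mass at least $\delta$, and we take $0<\delta\le 1/2$ throughout.

We prove two main results.

1. For uniformly sampled directions and **every score**, we bound the chance that a direction reveals undercoverage, with the exact exponent. This gives a sharp ceiling on the estimated radius (Section 2).
2. For **every covariate distribution** in general position and **every distribution over directions**, we construct an undercovered halfspace that all but an exponentially small fraction of directions miss. The exponent is again the best possible (Section 3).

### 1.1 Background: worst-subset validation

A *direction* is a measurable function $v:\mathbb R^d\to\mathbb R$, and we identify a vector $v$ with $x\mapsto v^Tx$. Let $\mathcal R_v=\{v^{-1}(J):J\text{ an interval}\}$. These families include the slabs, balls, and upper level sets of [1]. The worst coverage along $v$ is
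$$
\mathrm{WC}(q,v)=\inf\{Q(S\le q\mid X\in R): R\in\mathcal R_v,\ Q(X\in R)\ge\delta\}.
$$
Given a distribution $\mathbb P_{\mathsf v}$ over directions and levels $\alpha,\alpha_{\mathsf v}$, worst-subset validation selects the threshold
$$
q_\delta=\inf\{q:\mathbb P_{\mathsf v}(\mathrm{WC}(q,v)\ge1-\alpha)\ge1-\alpha_{\mathsf v}\}.\tag{1}
$$
Algorithm 1 of [1] is the rule (1) with $Q$ the empirical distribution and $\mathbb P_{\mathsf v}$ replaced by the empirical distribution of $k$ sampled directions.

To turn the threshold into a radius, write $\mathrm{kl}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, and let $\beta_\rho\in(0,\alpha)$ solve $\mathrm{kl}(\alpha\|\beta_\rho)=\rho$. By [1, Proposition 1], the robust threshold for the Kullback–Leibler ball of radius $\rho$ is $\mathrm{Quantile}(1-\beta_\rho;P)$. The smallest sufficient radius is therefore
$$
\rho_\delta=\inf\{\rho>0:\mathrm{Quantile}(1-\beta_\rho;P)\ge q_\delta\}.
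$$
Other divergences only reparametrize the same threshold. For comparison, conditioning on a set of mass $\delta$ is a shift of size $\log(1/\delta)$.

### 1.2 Related work

Worst-slab coverage originates with Cauchois, Gupta, and Duchi [2], and its sampled-direction version is a common diagnostic for conditional coverage. Recent experiments find that it reports spurious violations in high dimension [3] and is sensitive to the directions drawn [4]. Theorem 2 of [1] controls the sampling error in (1). Barber et al. [5] prove lower bounds for coverage over a class of subsets when the sample is small relative to the VC-dimension. The limits we study persist at infinite sample size.

That most projections of a high-dimensional distribution look alike goes back to Sudakov [6] and Diaconis and Freedman [7], so it is to be expected that a typical direction reveals little. The quantitative versions known to us do not give our bounds. For general distributions on the sphere, Dasgupta, Hsu, and Verma [8] bound the probability of a deviation $\epsilon$ with an exponent of order $r\epsilon^4$, up to logarithms, whereas the correct order here is $r\epsilon^2$. Bobkov, Chistyakov, and Götze [9] control the mean deviation. Sharper results hold under log-concavity [10, 11], an assumption that conditioning on a miscoverage event destroys.

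Our main tool is the geometric Brascamp–Lieb inequality [12, 13, 14], in the Gaussian form stated by Chen, Dafnis, and Paouris [15]. Deriving Chernoff bounds from an inequality of this kind has a discrete precedent in read-$k$ families [16]. The statistic we control is the Bernoulli scan likelihood ratio [17], and our argument adapts the exponential tilting used for maximal segment scores [18] to a setting with no martingale structure. Section 3 uses the radial isotropic position of Tyler [19] and Forster [20]. It extends packing bounds for halfspaces under the uniform distribution, such as Long's [21], to all distributions in general position.

### 1.3 A motivating example

Let $X$ be uniform on the unit sphere, let $Y=1\{w^TX>0\}\,\varepsilon$ with $\|w\|=1$ and independent $\varepsilon\sim N(0,1)$, and take $s(x,y)=|y|$. For $\alpha<1/2$, the threshold with marginal miscoverage $\alpha$ has miscoverage $2\alpha$ on $\{w^Tx>0\}$. On $\{v^Tx>0\}$ its miscoverage is
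$$
\alpha\Big(1+\frac2\pi\arcsin(v^Tw)\Big),
$$
which is $\alpha(1+O(d^{-1/2}))$ for a typical unit vector $v$.

This calculation relies on rotational symmetry. One might hope that clustered features, a different score, or directions adapted to the covariates would behave better. The next two sections show how little these changes can achieve.

## 2 Limits of uniformly sampled directions

In this section $\mathbb P_{\mathsf v}$ is uniform on the unit sphere, as in the experiments of [1].

**Definition 1.** A direction $v$ *exposes* an event $A$ at level $\alpha$ if some $R\in\mathcal R_v$ satisfies $Q(X\in R)\ge\delta$ and $Q(A\mid X\in R)\ge\alpha$.

If $v$ does not expose $\{S>q\}$ at level $\alpha$, then $\mathrm{WC}(q,v)\ge1-\alpha$. An event of probability less than $\delta\alpha$ is never exposed. For $\delta\alpha\le\beta<\alpha<1$, define
$$
I_\delta(\alpha,\beta)=\delta\,\mathrm{kl}(\alpha\|\beta)+(1-\delta)\,\mathrm{kl}\Big(\frac{\beta-\delta\alpha}{1-\delta}\,\Big\|\,\beta\Big).
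$$
This is the mutual information between the indicators of $A$ and $\{X\in R\}$ when $Q(A)=\beta$, $Q(X\in R)=\delta$, and $Q(A\mid X\in R)=\alpha$. We state our bounds through the decreasing function
$$
\Psi(t)=\frac{c_0}{\delta}(4+t)^4e^{-t},\qquad t\ge0,
$$
where $c_0\ge1$ is a universal constant.

### 2.1 The fraction of directions that reveal undercoverage

The *effective rank* of a random unit vector $U$ is $1/\|\mathbb E\,UU^T\|_{\mathrm{op}}\in[1,d]$.

**Theorem 1.** *Let $\|X\|=1$ almost surely, with effective rank $r$. If $\delta\alpha\le\beta<\alpha<1$, then every event $A$ with $Q(A)\le\beta$ satisfies*
$$
\mathbb P_{\mathsf v}(v\text{ exposes }A\text{ at level }\alpha)\le\Psi\big(r\,I_\delta(\alpha,\beta)\big).\tag{2}
$$

The proof is in Appendix B.1. Its idea is that the projected distribution, multiplied by $r$, has exponential moments no larger than those of a Poisson sample of mean size $r$ in which position and miscoverage are independent.

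The theorem assumes no independence, smoothness, or model. It also covers the other families in [1]. On the sphere, balls with rotationally invariant random centers are halfspaces with uniform normals. If $v$ is a centered Gaussian process with unit variance on $n$ data points, factoring its kernel matrix $K$ gives (2) with $r=n/\|K\|_{\mathrm{op}}$.

Without normalization, random directions can see the norm of $X$. For example, take $X$ uniform on the sphere and shrink it toward the origin on an event of mass at least $\delta$. A thin central slab then isolates that event in every direction. Random directions may also see a few dominant principal components. The next result shows that, apart from these two effects, the same bound holds.

**Theorem 2.** *Let $\Pi$ be an orthogonal projection, possibly zero, such that $X^\perp=X-\Pi X\ne0$ almost surely. Let $r$ be the effective rank of $X^\perp/\|X^\perp\|$. If $\delta\alpha\le\beta<\alpha<1$ and*
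$$
Q\big(A\mid \Pi X,\|X^\perp\|\big)\le\beta\quad\text{almost surely},
$$
*then inequality (2) holds.*

We prove the two theorems together.

### 2.2 A ceiling on the estimated shift

For $0<\gamma\le1/2$, set
$$
L(\gamma)=\log\frac1{\delta\gamma},\qquad \Lambda(\gamma)=L(\gamma)+4\log L(\gamma)+c_1.
$$
Since $L(\gamma)>1$, we have $\Psi(\Lambda(\gamma))\le c_0(9+c_1)^4e^{-c_1}\gamma$. We fix a universal $c_1\ge1$ large enough that $\Psi(\Lambda(\gamma))\le\gamma$.

**Corollary 1.** *Let $\|X\|=1$ with effective rank $r$, and let $0<\alpha_{\mathsf v}\le1/2$. For every score and every $\alpha\in(0,1)$,*
$$
\rho_\delta\le\frac{\Lambda(\alpha_{\mathsf v})}{\delta r}.\tag{3}
$$
*If rule (1) instead uses $k$ sampled directions and any $\alpha_{\mathsf v}\in[0,1)$, then for $0<\gamma\le1/2$, with probability at least $1-\gamma$, the same bound holds with $\Lambda(\gamma/\min\{k,1/\alpha_{\mathsf v}\})$ in place of $\Lambda(\alpha_{\mathsf v})$.*

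See Appendix B.2 for the proof. The right side of (3) can be computed without looking at a single label. Because $\mathrm{kl}(\alpha\|\beta)\ge(\alpha-\beta)^2/(2\alpha)$ for $\beta<\alpha$, the threshold $q_\delta$ never exceeds the ordinary score quantile at level
$$
1-\alpha+\sqrt{2\alpha\Lambda(\alpha_{\mathsf v})/(\delta r)},
$$
whenever this level is below one.

### 2.3 An example attaining the bounds

Let the *simplex distribution* be uniform on the $n=d+1$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^d$. Its effective rank is $d$.

**Proposition 1.** *Fix $\alpha$, $\delta$, and $0<\alpha_{\mathsf v}\le1/2$, and write $L=L(\alpha_{\mathsf v})$.*

*(a) Fix $\beta\in(\delta\alpha,\alpha)$. Under the simplex distribution, every set $A$ of at least $\lfloor\beta n\rfloor$ vertices satisfies*
$$
\mathbb P_{\mathsf v}(v\text{ exposes }A\text{ at level }\alpha)\ge\exp\big(-dI_\delta(\alpha,\beta)-O(\log d)\big).
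$$

*(b) For integer $r$, let $\rho^\star(r)$ be the supremum of $\rho_\delta$ over all dimensions, all scores, and all $Q$ with $\|X\|=1$ and effective rank at least $r$. Then*
$$
L-\tfrac12\log L-5\;\le\;\liminf_{r\to\infty}\frac{\delta r\rho^\star(r)}{1-\delta}\;\le\;\limsup_{r\to\infty}\frac{\delta r\rho^\star(r)}{1-\delta}\;\le\; L+4\log L+c_1 .
$$
*The lower bound holds for the simplex with any assignment of distinct scores to its vertices.*

The proof is in Appendix B.3. Part (a) shows that the exponent in Theorem 1 is exact. Part (b) shows that the largest radius the procedure can report is, to leading order,
$$
\frac{1-\delta}{\delta r}\log\frac1{\delta\alpha_{\mathsf v}}.
$$
It already reports this much on $r+1$ points whose scores are assigned at random.

## 3 Limits of arbitrary distributions over directions

The framework of [1] allows any $\mathbb P_{\mathsf v}$. One could whiten the features, sample principal components or differences of data points, or use nonlinear functions. We now let $\mathbb P_{\mathsf v}$ be any distribution on a jointly measurable family of directions. It may depend arbitrarily on the law of $X$, but not on the scores.

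**Assumption 1** (General position). We have $Q(X=0)=0$, and $Q(X\in V)<\dim(V)/d$ for every linear subspace $V$ with $0<\dim V<d$.

Every density satisfies the assumption, as does the empirical distribution of $n>d$ points in general linear position. No moments or eigenvalue conditions are involved. Call a halfspace $H=\{x:w^Tx>0\}$ *balanced* if $\frac12-\sqrt{2/d}\le Q(X\in H)\le\frac12$.

**Theorem 3.** *Let $\mathbb P_{\mathsf v}$ be arbitrary.*

*(a) Under Assumption 1, for each $a\in(1/2,1)$ there is a balanced halfspace $H$ with*
$$
\mathbb P_{\mathsf v}(v\text{ exposes }H\text{ at level }a)\le3\,\Psi\big(d\,I_\delta(a,\tfrac12)\big).
$$

*(b) If $\|X\|=1$ with effective rank $r$, then for $0<p<a<1$ there is an affine halfspace $H$ with $Q(X\in H)\ge p-\sqrt{2p/r}$ and*
$$
\mathbb P_{\mathsf v}(v\text{ exposes }H\text{ at level }a)\le3\,\Psi\big(r\delta\,\mathrm{kl}(a\|p)\big).
$$

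We prove the theorem and its corollaries in Appendix C. The exponent in part (a) involves the ambient dimension, however ill-conditioned the covariates are.

### 3.1 Undercoverage in heteroskedastic regression

For a halfspace $H$, consider the model
$$
Y=1\{X\in H\}\,\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }X,\qquad s(x,y)=|y|.\tag{4}
$$
This is an instance of the heteroskedastic model in [1, Example 4].

**Corollary 2.** *Let $\mathbb P_{\mathsf v}$ be arbitrary, let $0<\alpha_{\mathsf v}<1$, and write $\Lambda=\Lambda(\alpha_{\mathsf v}/3)$.*

*(a) Let Assumption 1 hold, and suppose $\alpha\le1/2$ and $\epsilon=\sqrt{2\Lambda/(\delta d)}<1$. There is a balanced halfspace $H$ such that, in model (4),*
$$
Q\big(Y\notin C^{(q_\delta)}(X)\mid X\in H\big)\ge\frac{2\alpha}{1+\epsilon}.
$$

*(b) Let $\|X\|=1$ with effective rank $r$, and suppose $\alpha\le\delta$ and $\eta=4\sqrt{\Lambda/r}<\delta$. There is an affine halfspace $H$ of mass at least $\delta$ such that, in model (4),*
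$$
Q\big(Y\notin C^{(q_\delta)}(X)\mid X\in H\big)\ge\frac{\alpha}{\delta+\eta}.
$$

Marginal coverage alone bounds these probabilities by $2\alpha(1+O(d^{-1/2}))$ and $\alpha/\delta$, respectively. So in high dimension, the worst-case guarantee of rule (1) over halfspaces is asymptotically that of ordinary split conformal prediction. When $\alpha=\delta$ in part (b), coverage on $H$ tends to zero as $r\to\infty$.

### 3.2 The number of directions needed

Fix $\delta<1/2$ and $a\in(1/2,1)$. Let $k^\star(Q)$ be the length of the shortest list of directions such that each balanced halfspace is exposed at level $a$ by some member.

**Corollary 3.** *As $d\to\infty$, uniformly over all $Q$ satisfying Assumption 1,*
$$
d\,I_\delta(a,\tfrac12)-O(\log d)\le\log k^\star(Q)\le O(d).
$$
*The simplex distribution satisfies Assumption 1 and has $\log k^\star=d\,I_\delta(a,\frac12)+o(d)$.*

Thus the simplex is the most favorable covariate distribution at the exponential scale, and uniform sampling is optimal for it. The lower bound also applies to a deterministic adaptive search that learns only whether each direction exposes $H$, because such a search follows a fixed list until its first success.

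## 4 Discussion and conclusions

Replacing all directions by most directions makes worst-subset validation tractable, but in high dimension it gives up nearly all protection against the worst halfspace. A small estimated radius is then no evidence that the model is stable, since Corollary 1 forces a small radius whatever the scores are. Avoiding the exponential cost in Corollary 3 requires fitting the direction to the scores, as Algorithm 2 of [1] does.

Our results leave the coverage guarantees of [1] for a given radius intact. They do not conflict with good empirical performance on features of low effective rank, because (3) is informative only when $\alpha\delta r$ is large compared with $\Lambda(\alpha_{\mathsf v})$. We have not optimized $c_0$, and we have not determined the coefficient of $\log L$ in Proposition 1(b).

## A A scan inequality for random projections

Throughout, $c$ denotes a universal constant whose value may change, $g\sim N(0,\mathrm{Id})$, and $Z\sim N(0,1)$. Events that quantify over intervals are projections along two real endpoints, so they are measurable in the completed probability spaces.

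### A.1 Poisson bounds on exponential moments

We use the following form of the Brascamp–Lieb inequality [15, Theorem 3(i)]. If unit vectors $u_j$ and weights $b_j>0$ satisfy $\sum_jb_ju_ju_j^T\preceq\mathrm{Id}$, then for nonnegative measurable $f_j$,
$$
\mathbb E\prod_jf_j(g^Tu_j)^{b_j}\le\prod_j\big(\mathbb Ef_j(Z)\big)^{b_j}.\tag{5}
$$
The next lemma is a consequence of its continuous version (cf. [14]).

**Lemma 1.** *Let $U$ be a random unit vector on $(\Omega,Q)$ with effective rank $r$. For bounded measurable $\psi:\Omega\times\mathbb R\to\mathbb R$,*
$$
\log\mathbb E_g\exp\Big(r\int\psi(\omega,g^TU(\omega))\,dQ(\omega)\Big)\le r\int\mathbb E_Z\big[e^{\psi(\omega,Z)}-1\big]\,dQ(\omega).
$$

*Proof.* Draw $\omega_1,\omega_2,\ldots$ independently from $Q$, and put $u_j=U(\omega_j)$ and $r_m=1/\|m^{-1}\sum_{j\le m}u_ju_j^T\|_{\mathrm{op}}$. Inequality (5) with $b_j=r_m/m$, followed by $\log z\le z-1$, gives
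$$
\log\mathbb E_g\exp\Big(\frac{r_m}m\sum_{j\le m}\psi(\omega_j,g^Tu_j)\Big)\le\frac{r_m}m\sum_{j\le m}\mathbb E_Z\big[e^{\psi(\omega_j,Z)}-1\big].
$$
By the strong law, $r_m\to r$ and the right side converges almost surely. By the strong law and Fubini's theorem, for almost every sequence $(\omega_j)$ the exponent on the left converges for almost every $g$. Bounded convergence finishes the proof. ∎

### A.2 Oscillation within an interval

**Lemma 2.** *Let $N$ be a random finite measure on $(0,1)$ such that $\log\mathbb Ee^{\lambda N(J)}\le\mu|J|(e^\lambda-1)$ for all intervals $J$ and all $\lambda\in\mathbb R$. For each interval $B$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$
\sup_{\text{intervals }J\subset B}\big|N(J)-\mu|J|\big|\le c\big(\sqrt{\mu|B|t}+t\big).
$$

*Proof.* Put $m=\mu|B|$, and let $K\ge0$ be the least integer with $2^K\ge\sqrt{m/t}$. For $0\le j\le K$, divide $B$ into $2^j$ equal cells, and set $t_j=t+2j+2$. By the Poisson Chernoff bounds, a level-$j$ cell $J$ has
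$$
\big|N(J)-\mu|J|\big|\le D_j:=\sqrt{2m2^{-j}t_j}+t_j
$$
except with probability $2e^{-t_j}$. The total failure probability is at most $\sum_j2^{j+1}e^{-t_j}\le e^{-t}$.

A run of consecutive level-$K$ cells is a disjoint union of at most two cells from each level. Every interval $J\subset B$ lies between two such runs that differ by at most two level-$K$ cells. The supremum is therefore at most $2m2^{-K}+2\sum_{j\le K}D_j$. Now $m2^{-K}\le\sqrt{mt}$ and $\sum_j\sqrt{2m2^{-j}t_j}\le c\sqrt{mt}$, while
$$
\sum_{j\le K}t_j\le c\,t\,2^K\le c\,t\big(1+2\sqrt{m/t}\big).\qquad∎
$$

### A.3 The scan inequality

**Lemma 3.** *Let $0<\beta<\alpha<1$, and write $\beta_1=\beta$ and $\beta_0=1-\beta$. Let $N_0,N_1$ be random measures on $(0,1)$ whose sum $N$ has total mass $r$. Suppose that for all bounded measurable $\psi_0,\psi_1$,*
$$
\log\mathbb E\exp\Big(\sum_i\int\psi_i\,dN_i\Big)\le r\sum_i\beta_i\int_0^1\big(e^{\psi_i(\xi)}-1\big)\,d\xi.\tag{6}
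$$
*Let $\mathcal E$ be the event that some interval $J$ has $N(J)\ge\delta r$ and $N_1(J)\ge\alpha N(J)$. Then*

*(a) $\mathbb P(\mathcal E)\le\Psi(r\delta\,\mathrm{kl}(\alpha\|\beta))$;*

*(b) if $\beta>\delta\alpha$, then $\mathbb P\big(\mathcal E\text{ and }N_1((0,1))\le\beta r\big)\le\Psi(rI_\delta(\alpha,\beta))$.*

*Proof.* Put $\alpha'=\beta$ in part (a) and $\alpha'=(\beta-\delta\alpha)/(1-\delta)$ in part (b). In both parts $\alpha'>0$, the argument of $\Psi$ is
$$
t=r\big[\delta\,\mathrm{kl}(\alpha\|\beta)+(1-\delta)\,\mathrm{kl}(\alpha'\|\beta)\big],
$$
and, because $\delta\le1/2$,
$$
0\le\beta-\alpha'\le\alpha-\beta.\tag{7}
$$
We may assume $t\ge2$, as otherwise $\Psi(t)\ge1$.

**Step 1: a likelihood ratio.** Define $\alpha_i$ and $\alpha_i'$ in the same way as $\beta_i$. Set $\ell_i=\log(\alpha_i/\beta_i)$ and $\ell_i'=\log(\alpha_i'/\beta_i)$, so that $\ell_1'\le0<\ell_1$ and $\ell_0<0\le\ell_0'$. Let
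$$
V(J)=\sum_i\big[\ell_iN_i(J)+\ell_i'N_i(J^c)\big]=\sum_i\ell_i'N_i((0,1))+\sum_i(\ell_i-\ell_i')N_i(J).
$$
If $J$ witnesses $\mathcal E$, the last sum is at least $r\delta\,\mathrm{kl}(\alpha\|\alpha')$. The sum before it vanishes in part (a), and is at least $r\sum_i\beta_i\ell'_i$ on the event in part (b). In part (b) we also have $\beta_i=\delta\alpha_i+(1-\delta)\alpha_i'$, which gives
$$
\sum_i\beta_i\ell_i'+\delta\,\mathrm{kl}(\alpha\|\alpha')=I_\delta(\alpha,\beta).
$$
In both parts it therefore suffices to bound the probability that $V(J)\ge t$ for some $J$.

**Step 2: a grid.** Let $\Delta=\sum_i(\sqrt{\alpha_i}-\sqrt{\beta_i})^2$, so that $\Delta\le\mathrm{kl}(\alpha\|\beta)\le t/(\delta r)$. Let $\lambda=1-1/t\in[1/2,1)$. The convex function $z\mapsto\sum_i\beta_ie^{z\ell_i}$ equals $1-\Delta/2$ at $z=1/2$ and equals $1$ at $z=1$. This and Jensen's inequality give
$$
\sum_i\beta_ie^{\lambda\ell_i}\le1-\frac\Delta t,\qquad\sum_i\beta_ie^{\lambda\ell_i'}\le1.\tag{8}
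$$
Divide $(0,1)$ into $M=\lceil tr\Delta\rceil\le2t^2/\delta$ equal cells. For a nonempty interval $J$, let $\partial J$ be the union of the first and last cells it meets. Let $J^\circ$ be the union of the $j\ge0$ cells strictly between them.

We will construct variables $\overline V(J)$, depending on $J$ only through its two end cells, with two properties. First, outside an event of probability at most $2Me^{-t}$, we have $V(J)\le\overline V(J)$ for all $J$. Second,
$$
\log\mathbb Ee^{\lambda\overline V(J)}\le c-\frac{jr\Delta}{tM}.\tag{9}
$$

**Step 3: the case $\max_i|\ell_i|\ge1/t$.** Define $\overline V(J)$ by giving $N_i$ the weight $\ell_i$ on $J^\circ$, the weight $\max(\ell_i,\ell_i')$ on $\partial J$, and the weight $\ell_i'$ elsewhere. Then $V\le\overline V$ always. We have the identity and bound
$$
\Delta=(\alpha-\beta)\sum_i\tanh(|\ell_i|/4)\ge\frac{\alpha-\beta}{5t}.
$$
Together with (7), this yields
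$$
\sum_i\beta_ie^{\lambda\max(\ell_i,\ell_i')}-1\le\alpha-\alpha'\le10\,t\Delta .
$$
So $\partial J$ contributes at most $(2r/M)\cdot10t\Delta\le20$ to the right side of (6). Applying (8) on the rest of $(0,1)$ proves (9).

**Step 4: the case $\max_i|\ell_i|<1/t$.** By (7), $|e^{\ell_i'}-1|\le|e^{\ell_i}-1|<2/3$, so $|\ell_i'|\le c|\ell_i|\le c/t$. Since $\Delta=\sum_i\beta_i(e^{\ell_i/2}-1)^2$, it follows that
$$
\sum_i\beta_i(\ell_i^2+\ell_i'^2)\le c\Delta .
$$
Using $\sum_i\beta_i\ell_i\le0$ and $\sum_i\beta_ie^{\ell_i'}=1$, we also get
$$
\sum_i\beta_i(\ell_i-\ell_i')\le\sum_i\beta_i\big(e^{\ell_i'}-1-\ell_i'\big)\le c\Delta.
$$
Apply Lemma 2 to $N_0$ and $N_1$ on every cell. Outside an event of probability at most $2Me^{-t}$, every subinterval $J'$ of a cell satisfies
$$
\sum_i(\ell_i-\ell_i')N_i(J')\le\frac{cr\Delta}M+c\sum_i|\ell_i-\ell_i'|\Big(\sqrt{\frac{r\beta_it}M}+t\Big)\le c,
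$$
where the last step uses $M\ge tr\Delta$. The set $J\setminus J^\circ$ consists of at most two such subintervals, so we may take $\overline V(J)=V(J^\circ)+c$. Inequalities (6) and (8) give (9).

**Step 5: the union bound.** Each value of $j$ arises from at most $2M$ pairs of end cells. Since $\lambda t=t-1$, Markov's inequality and (9) give
$$
\mathbb P\big(V(J)\ge t\text{ for some }J\big)\le2Me^{-t}+cMe^{-t}\sum_{j=0}^Me^{-jr\Delta/(tM)}.
$$
If $M=1$, the sum is at most $2$. Otherwise $M\le2tr\Delta$, and the sum is at most $\sum_{j\ge0}e^{-j/(2t^2)}\le1+2t^2$. As $M\le2t^2/\delta$, the probability is at most $c\,t^4e^{-t}/\delta$. This is at most $\Psi(t)$ for a suitable $c_0$. ∎

## B Proofs for uniformly sampled directions

### B.1 Proof of Theorems 1 and 2

Theorem 1 is the case $\Pi=0$ of Theorem 2. By continuity in $\beta$, we may assume $\beta>\delta\alpha$.

Write $\zeta=(\Pi X,\|X^\perp\|)$ and $U=X^\perp/\|X^\perp\|$. Using an auxiliary uniform variable, enlarge $A$ so that $Q(A\mid\zeta)=\beta$ almost surely. This can only enlarge the set of exposing directions.

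Take $v=g/\|g\|$, so that $\mathcal R_v=\mathcal R_g$, and condition on $\Pi g$. We have
$$
g^TX=(\Pi g)^T\Pi X+\|X^\perp\|\,(g-\Pi g)^TU,
$$
where $g-\Pi g$ is still standard Gaussian on the kernel of $\Pi$.

Let $F$ be the distribution function of $T=(\Pi g)^T\Pi X+\|X^\perp\|Z$, with $Z$ independent of everything else. It is continuous and strictly increasing, so $F(T)$ is uniform on $(0,1)$. Moreover $T$ is a function of $(\zeta,Z)$, and so it is independent of $A$. Define
$$
N_i(J)=r\,Q\big(F(g^TX)\in J,\ 1_A=i\big).
$$
Lemma 1 shows that these measures satisfy (6), and $N_1((0,1))=\beta r$. If $g$ exposes $A$, then $\mathcal E$ occurs. Lemma 3(b) gives (2) conditionally on $\Pi g$, and hence unconditionally. ∎

### B.2 Proof of Corollary 1

Set $\rho=\Lambda(\alpha_{\mathsf v})/(\delta r)$, $q=\mathrm{Quantile}(1-\beta_\rho;P)$, and $A=\{S>q\}$, so that $Q(A)\le\beta_\rho$. If $\beta_\rho<\delta\alpha$, no direction exposes $A$. Otherwise
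$$
rI_\delta(\alpha,\beta_\rho)\ge r\delta\rho=\Lambda(\alpha_{\mathsf v}),
$$
and by Theorem 1 at most a fraction $\alpha_{\mathsf v}$ of directions do. In either case $q$ is feasible in (1), so $q_\delta\le q$ and $\rho_\delta\le\rho$.

For sampled directions, let $\kappa=\min\{k,1/\alpha_{\mathsf v}\}$ and use $\Lambda(\gamma/\kappa)$ in the definition of $\rho$. Each direction then exposes $A$ with probability $\pi\le\gamma/\kappa$. By the union bound and Markov's inequality, more than $\alpha_{\mathsf v}k$ of them do so with probability at most $\kappa\pi\le\gamma$. ∎

### B.3 Proof of Proposition 1

Every permutation of the vertices of the simplex is induced by an orthogonal map. A uniform direction therefore orders the vertices uniformly at random. Any $m=\lceil\delta n\rceil$ consecutive vertices in this order form a slab of mass at least $\delta$.

**Part (a).** We may assume $A$ has exactly $b=\lfloor\beta n\rfloor$ vertices. It is exposed if exactly $j=\lceil\alpha m\rceil$ of the first $m$ vertices belong to it. By Stirling's formula, this has probability
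$$
\binom mj\binom{n-m}{b-j}\Big/\binom nb=\exp\big(-nI_\delta(\alpha,\beta)+O(\log n)\big).
$$

**Part (b), upper bound.** As $\beta\uparrow\alpha$, Taylor expansion gives
$$
\mathrm{kl}(\alpha\|\beta)\sim\frac{(\alpha-\beta)^2}{2\alpha(1-\alpha)},\qquad I_\delta(\alpha,\beta)\sim\frac\delta{1-\delta}\,\mathrm{kl}(\alpha\|\beta).\tag{10}
$$
Fix $y>\Lambda(\alpha_{\mathsf v})$ and set $\rho=(1-\delta)y/(\delta r)$. Then $rI_\delta(\alpha,\beta_\rho)\to y$, and the argument of Appendix B.2 gives $\rho^\star(r)\le\rho$ for large $r$.

**Part (b), lower bound.** Let $y=L-\frac12\log L-5$, which we may assume is positive. On the simplex with distinct scores, set $\rho=(1-\delta)y/(\delta d)$ and $q=\mathrm{Quantile}(1-\beta_\rho;P)$. Exactly $b=\lfloor\beta_\rho n\rfloor$ scores exceed $q$.

Take $K=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$ disjoint blocks of $m$ consecutive positions, and let $W_j$ count the scores above $q$ in block $j$. By the central limit theorem for sampling without replacement, the variables
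$$
T_j=\frac{W_j-mb/n}{\sqrt{m\alpha(1-\alpha)(1-\delta)}}
$$
converge jointly to standard normals with pairwise correlation $-\delta/(1-\delta)$. By (10), $W_j>\alpha m$ exactly when $T_j$ exceeds a level that tends to $\sqrt{2y}$. Slepian's inequality now gives
$$
\liminf_{d\to\infty}\mathbb P_{\mathsf v}\big(\mathrm{WC}(q,v)<1-\alpha\big)\ge1-(1-\pi)^K,\qquad \pi=\mathbb P(Z>\sqrt{2y}).
$$
The Gaussian tail satisfies
$$
\pi\ge\frac{e^{-y}}{\sqrt{2\cdot3.15}\,(1+\sqrt{2y})}\ge\frac{e^5\delta\alpha_{\mathsf v}}7,
$$
so $K\pi\ge2\alpha_{\mathsf v}$. The limit inferior is thus at least $1-e^{-2\alpha_{\mathsf v}}>\alpha_{\mathsf v}$. For large $d$, no threshold below the next score after $q$ is feasible in (1). Hence $q_\delta>q$ and $\rho_\delta\ge\rho$. ∎

## C Proofs for arbitrary distributions over directions

### C.1 Proof of Theorem 3

We exchange the roles in Appendix B.1, holding the direction fixed and making the event random. Let $U=u(X)$ be a unit vector with effective rank $r$. Choose $z$ with $\mathbb P(Z>z)=p$, and set $H_g=\{x:g^Tu(x)>z\}$.

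Fix a direction $v$. With an auxiliary uniform variable to split atoms, we can write $v(X)=F_v^{-1}(\xi)$ almost surely, where $F_v^{-1}$ is the quantile function of $v(X)$ and $\xi$ is uniform on $(0,1)$. Up to a null set, each $R\in\mathcal R_v$ then has the form $\{\xi\in J\}$ for an interval $J$. By Lemma 1, the measures
$$
N_i(J)=r\,Q\big(\xi\in J,\ 1\{X\in H_g\}=i\big)
$$
satisfy (6) with $\beta=p$. If $v$ exposes $H_g$ at level $a$, then the event $\mathcal E$ of Lemma 3 occurs with $\alpha=a$. Inequality (6) also gives the Poisson lower tail bound
$$
\mathbb P_g\Big(Q(X\in H_g)<p-\sqrt{2pt/r}\Big)\le e^{-t},\qquad t>0.\tag{11}
$$

**Part (a).** Under Assumption 1 there is an invertible matrix $\Gamma$ such that $U=\Gamma X/\|\Gamma X\|$ satisfies $\mathbb E\,UU^T=\mathrm{Id}/d$. This is the existence theorem for Tyler's scatter functional [19, 22]. Use this $U$ with $p=1/2$, so that $r=d$ and $H_g=\{x:(\Gamma^Tg)^Tx>0\}$ is a halfspace.

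For almost every $g$, the masses of $H_g$ and $H_{-g}$ sum to one. Hence $Q(X\in H_g)\le1/2$ with probability at least $1/2$. By (11) with $t=2$, the event $G$ that $H_g$ is balanced has probability at least $1/2-e^{-2}>1/3$. For every $v$, Lemma 3(b) gives
$$
\mathbb P_g(G\text{ and }v\text{ exposes }H_g)\le\Psi\big(dI_\delta(a,\tfrac12)\big).
$$
Integrate over $v$, apply Fubini's theorem, and divide by $\mathbb P(G)$. The conditional mean of $\mathbb P_{\mathsf v}(v\text{ exposes }H_g)$ given $G$ is at most $3\Psi(dI_\delta(a,\frac12))$, so some $g\in G$ satisfies the claim.

**Part (b).** Take $U=X$, and let $G$ be the event that $Q(X\in H_g)\ge p-\sqrt{2p/r}$. By (11), $\mathbb P(G)\ge1-e^{-1}$. Argue as above with Lemma 3(a). ∎

### C.2 Proof of Corollary 2

For part (a), take $a=(1+\epsilon)/2$. Pinsker's inequality gives $dI_\delta(a,\frac12)\ge d\delta\epsilon^2/2=\Lambda$.

For part (b), take $p=\delta+\eta/2$ and $a=\delta+\eta<2\delta$. Then $p-\sqrt{2p/r}\ge\delta$, and
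$$
r\delta\,\mathrm{kl}(a\|p)\ge\frac{r\delta(\eta/2)^2}{2a}\ge\frac{r\eta^2}{16}=\Lambda .
$$

In both parts, Theorem 3 supplies a halfspace $H$ that at most a fraction $\alpha_{\mathsf v}$ of directions expose at level $a$. Choose $q>0$ with $\mathbb P(|\varepsilon|>q)=\alpha/a$. In model (4),
$$
Q(S>q\mid X\in R)=\frac\alpha a\,Q(X\in H\mid X\in R),
$$
so $\mathrm{WC}(q,v)\ge1-\alpha$ whenever $v$ does not expose $H$. Hence $q_\delta\le q$, and the miscoverage of $C^{(q_\delta)}$ on $H$ is at least $\alpha/a$. ∎

### C.3 Proof of Corollary 3

Apply Theorem 3(a) with $\mathbb P_{\mathsf v}$ uniform on a shortest list. This gives $1/k^\star\le3\Psi(dI_\delta(a,\frac12))$, which is the lower bound.

Halfspaces through the origin have VC-dimension $d$. By Haussler's bound [23], they have an $\eta$-cover in $L^1(Q)$ consisting of at most $e(d+1)(2e/\eta)^d$ halfspaces. If $H$ is balanced and $H'$ is within $\eta$ of it, then for a small constant $\eta$ and large $d$,
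$$
Q(X\in H')\ge\delta\quad\text{and}\quad Q(X\in H\mid X\in H')\ge1-\eta/\delta\ge a.
$$
The normals of the cover therefore form a valid list, and $\log k^\star=O(d)$.

A subspace of dimension $j<d$ contains at most $j$ of the $d+1$ vertices of the simplex, so Assumption 1 holds for it. Fix $\beta\in(\delta a,1/2)$. For large $d$, each balanced halfspace contains at least $\lfloor\beta n\rfloor$ vertices. By Proposition 1(a), a uniform direction exposes it with probability at least $\pi=\exp(-dI_\delta(a,\beta)-O(\log d))$. There are at most $2^n$ sets of vertices, so $\lceil n/\pi\rceil$ independent directions expose every balanced halfspace with probability at least $1-2^ne^{-n}>0$. Letting $\beta\uparrow1/2$ completes the proof. ∎
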